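# CONSTRAINED DISCOUNTED DYNAMIC PROGRAMMING WITH UNKNOWN TRANSITION LAW AND UNKNOWN DISCOUNT FACTOR

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study finite unichain Markov Decision Processes in which one expected discounted reward is maximized subject to $M$ constraints on others. An optimal policy has a discrete part: the actions it uses and the constraints it meets with equality. It also has a continuous part: the probabilities of these actions. The discrete part is generically stable. The probabilities vary with the transition law, the initial state, and the discount factor $\beta$.

We prove that a patient controller does not need the continuous part. Let $H=1/(1-\beta)$. For a compact family of models sharing a discrete part, one nonrandomized policy is feasible for all large $H$ and has regret at most $e^{-\gamma\sqrt H}$. Outside an event of the same small probability, it also satisfies the constraints on the realized trajectory. A single policy, built from the discrete part alone, serves all such models at the price of an arbitrarily slowly growing factor in the exponent.

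The exponent $\sqrt H$ cannot be improved, either for the regret or for the guarantee on trajectories. When the optimal actions connect all states, the best regret over a neighborhood of a model is instead exponentially small in $H$, and we construct a policy that attains it.

*Key words:* constrained Markov decision processes, adaptive control, Blackwell optimality, sample path constraints, noise shaping.

## 1. Introduction.

The subject of this paper is a Markov Decision Process (MDP) with finite state and action sets. One expected discounted reward is maximized while $M$ others must stay above given levels; see (2.1)–(2.3). We ask how much the controller has to know about the model in order to act optimally.

Optimal policies for such problems generally randomize. Feinberg and Shwartz (1996) proved, even for countable state spaces, that $M$ actions in addition to those of a stationary policy are enough. The optimal policy may be taken to be randomized stationary, a mixture of $M+1$ stationary policies, or Markov with at most $M$ randomizations. Each of these policies is specified by two kinds of data. The first is a list of actions and of tight constraints, which we call the *pattern*. The second is a list of probabilities, computed from the exact transition law, discount factor, and initial state.

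Without constraints there are no data of the second kind. One stationary policy is optimal for all initial states and all discount factors near one (Blackwell 1962), and generically for all nearby transition laws. With constraints the pattern is just as stable (Proposition 2.3), but the probabilities are not. They move with $\beta$; see Altman, Hordijk, and Kallenberg (1996). A small error in the transition law causes a loss that does not vanish as $\beta\to1$.

For average rewards this difficulty is resolved by steering policies, which adjust their actions to the observed constraint values. See Ma and Makowski (1988), Ross (1989), and Mannor and Shimkin (2004). Under discounting, early errors count. Adaptive discounted control has therefore used asymptotic criteria that disregard them; see Schäl (1987) and Altman and Shwartz (1991). Keeping the accumulated error bounded guarantees only a loss of order $1/H$ in the normalized criteria, where $H=1/(1-\beta)$.

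Learning algorithms, which must also discover the pattern, have polynomial error rates as well; see Vaswani, Yang, and Szepesvári (2022) and Yu, Baek, and Lee (2026). The closest of them is due to Jiang and Ye (2024). They identify an optimal basis and then correct the probabilities adaptively, with an error roughly inverse to the number of samples. We know of no earlier bound for an unknown model that decays faster than every power of the horizon.

We show that, once the pattern is known, the loss from not knowing anything else is of order $e^{-\gamma\sqrt H}$, and that no randomization is needed; Theorem 2.1. In particular, one policy is feasible and optimal to every order in $1-\beta$ for an open set of models. The exponent $\sqrt H$ is optimal; Theorem 2.5. If the actions of the pattern connect all states, the optimal exponent for expected rewards becomes $H$; Theorem 2.2. For constraints on the realized trajectory it remains $\sqrt H$. The results are asymptotic in $H$, and the policies use unbounded memory.

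Our steering rule is that of Blackwell (1956), and its analysis is a drift argument as in Hajek (1982). Repaying a deviation at a later time is exact only if the discount factor is known. We therefore use *noise shaping*, which replaces one repayment by an oscillating schedule of repayments. Güntürk (2003, 2005) developed this method to exponential accuracy. He obtained $\pm1$ sequences whose discounted sums are $O(e^{-\gamma H})$, an order that is optimal by Borwein, Erdélyi, and Kós (1999).

That setting has no noise. The recursion it uses is unstable, and a bounded control cannot hold it through a long run of bad luck. Our policy passes through a hierarchy of weaker and weaker filters. Roughly, a bad run of length $\ell$ has probability $e^{-c\ell}$ and can be repaid with accuracy $e^{-cH/\ell}$. The worst length is $\ell=\sqrt H$. The policy of Theorem 2.2 does better by charging the cost of rare runs to the trajectories on which they did not occur.

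Section 2 states the results. Section 3 lists three facts about power series, and Section 4 treats patterns. Section 5 constructs the main policy, Section 6 proves the lower bounds, and Section 7 treats communicating submodels.

## 2. Problem Formulation and Main Results.

The state set $\mathbf X$ and the action sets $\mathbf A(y)$ are finite. Reward functions $r_0,\dots,r_M$ and levels $c_1,\dots,c_M$ are given. Policies may be randomized and history dependent. *Stationary* means nonrandomized stationary.

**Assumption.** Every transition law $p$ considered is *unichain*: each stationary policy $\phi$ has a single recurrent class.

This property is preserved by small changes of $p$. We write $g(\phi)=(g_0(\phi),\dots,g_M(\phi))$ for the vector of average rewards of $\phi$. Throughout, $\beta\in[0,1)$ and $H=1/(1-\beta)$. The realized and expected normalized rewards are

$$R_m(\beta)=(1-\beta)\sum_{n=0}^\infty\beta^nr_m(x_n,a_n),\qquad V_m(\pi,\beta)=\mathbb E^\pi_{p,x}R_m(\beta).\tag{2.1}$$

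For a law $p$ and an initial state $x$, the problem is to

$$\text{maximize}\quad V_0(\pi,\beta)\tag{2.2}$$

$$\text{subject to}\quad V_m(\pi,\beta)\ge c_m,\quad m=1,\dots,M.\tag{2.3}$$

Its value is $v(\beta)$. The *regret* of $\pi$ is $v(\beta)-V_0(\pi,\beta)$. Regret is thus measured against a controller who knows $p$, $x$, and $\beta$. The *loss* of $\pi$ is the maximum of the regret and the violations $c_m-V_m(\pi,\beta)$.

As in Feinberg and Shwartz (1996), a *submodel* $B$ is a choice of nonempty sets $B(y)\subseteq\mathbf A(y)$, and its *index* is $\sum_y(|B(y)|-1)$. A *pattern* is a pair $(B,I)$, where $I\subseteq\{1,\dots,M\}$ and $B$ has index $|I|$. We put $k=|I|$ and denote by $\Phi$ the set of stationary policies in $B$. A subscript $I$ selects the coordinates in $I$.

The pattern *fits* $(p,x)$ if the following two conditions hold.

**(F1)** The point $c_I$ is interior to the convex hull of $\{g_I(\phi):\phi\in\Phi\}$. Moreover, some convex combination of the vectors $g(\phi)$, $\phi\in\Phi$, has $m$th coordinate equal to $c_m$ for $m\in I$ and greater than $c_m$ for $m\in\{1,\dots,M\}\setminus I$.

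**(F2)** There is $\beta_0<1$ such that, for each $\beta\ge\beta_0$, some optimal policy belongs to $B$ and satisfies $V_I=c_I$.

The pattern fits a set $\mathcal P$ of pairs $(p,x)$ *uniformly* if it fits each pair with the same $\beta_0$.

Given a function $\epsilon(H)$, we call a policy $\sigma$ *$\epsilon$-accurate* at $(p,x,\beta)$ if it satisfies (2.3) and

$$v(\beta)-V_0(\sigma,\beta)\le\epsilon(H),\qquad \mathbb P^\sigma_{p,x}\{R_m(\beta)<c_m\text{ for some }m\ge1\}\le\epsilon(H).$$

**Theorem 2.1.** *Let $(B,I)$ be a pattern.*

(i) *Let $\omega(H)\to\infty$. There is a nonrandomized policy $\sigma$ in $B$, determined by $B$, $\omega$, and the function $r_I-c_I$, with the following property. Whenever the pattern fits $(p,x)$, the policy $\sigma$ is $e^{-\sqrt H/\omega(H)}$-accurate for all $\beta$ sufficiently close to one.*

(ii) *Suppose the pattern fits a compact set $\mathcal P$ uniformly. There are $\gamma>0$, $\beta_1<1$, and a nonrandomized policy $\sigma$ in $B$ that is $e^{-\gamma\sqrt H}$-accurate for all $(p,x)\in\mathcal P$ and all $\beta\ge\beta_1$.*

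*In both cases, almost every trajectory satisfies $R_m(\beta)\ge c_m$, $m=1,\dots,M$, for all $\beta$ sufficiently close to one.*

The policy in (ii) depends on $\mathcal P$ only through one integer, which has to be large enough.

We say that $B$ *communicates* under $p$ if every state can be reached from every other state using actions of $B$.

**Theorem 2.2.** *Suppose that $B$ communicates under $p$ and that the pattern fits $(p',x)$ uniformly for $p'$ near $p$. Then there are $\gamma>0$ and a randomized policy in $B$ that is feasible and has regret at most $e^{-\gamma H}$ for all $(p',\beta)$ sufficiently close to $(p,1)$.*

The next statement shows that patterns which fit uniformly exist generically.

**Proposition 2.3.** *Fix $p$ and $r_1,\dots,r_M$. For all $c$ and $r_0$ outside finitely many hyperplanes, the following holds. If some convex combination of the vectors $(g_1(\phi),\dots,g_M(\phi))$ dominates $c$, then one pattern fits $(p',x)$ uniformly for all $x$ and all $p'$ near $p$.*

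**Example 2.4.** Let $\mathbf X=\{0,1\}$, $x=0$, $M=1$, $c_1=0$, and $r_0=-r_1$. State 0 has one action, with $r_1=-1$. State 1 has two actions, with $r_1=1$ and $r_1=-1$. The next state is 0 with probability $\theta$ from state 0, and with probability $\theta'$ from state 1. We assume $0<\theta<1$ and $0\le\theta'<1-\theta$.

State 0 has stationary probability $\nu=\theta'/(\theta'+1-\theta)<1/2$. The two stationary policies have $g_1=-1$ and $g_1=1-2\nu>0$. Hence the pattern $(\mathbf A,\{1\})$ fits, uniformly on compact sets of parameters. For large $H$ we have $v=0$, and the loss equals $|V_1|$.

A randomized Markov policy has $V_1=-\nu+(1-\nu)q(\beta)+O(1/H)$, where $q$ does not depend on the parameters. Its loss therefore cannot tend to zero for two different values of $\nu$.

**Theorem 2.5.** *In Example 2.4 the following statements hold with a constant $\Gamma$ that depends on the indicated parameters but not on $\pi$ or $T$.*

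(i) *Fix $\theta'=0$ and an interval $[\theta_1,\theta_2]\subset(0,1)$ with $\theta_1<\theta_2$. For every policy $\pi$ and every $T\ge1$, there are $H\in[T,2T]$ and $\theta\in[\theta_1,\theta_2]$ such that $|V_1(\pi,\beta)|\ge e^{-\Gamma\sqrt H}$.*

(ii) *Fix $\theta,\theta'$. For every $\pi$ and $T\ge1$, there is $H\in[T,2T]$ such that $|V_1(\pi,\beta)|+\mathbb P^\pi\{R_1(\beta)<0\}\ge e^{-\Gamma\sqrt H}$.*

(iii) *Fix $\theta,\theta'$. For every $\pi$ and $T\ge1$, there is $H\in[T,2T]$ such that $|V_1(\pi,\beta)|\ge e^{-\Gamma H}$.*

By (i), the order of the regret in Theorem 2.1(ii) is optimal, even over an arbitrarily small family of models. By (ii), its order of accuracy is optimal even for a known communicating model. By (iii), the order in Theorem 2.2 is optimal.

## 3. Three Lemmas on Power Series.

The lemmas in this section do not involve MDPs. Their proofs are in the Appendix.

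The first lemma provides the filters. Each is a small perturbation of $1-z$ that is exponentially small near $z=1$.

**Lemma 3.1.** *There is an absolute constant $C_0\ge1$ with the following property. For each $\eta\in(0,1]$ there is a real power series $h_\eta(z)=1-z+\sum_{n\ge1}\kappa_n(\eta)z^n$ such that*

$$0\le h_\eta(\beta)\le(1-\beta)e^{-\eta(H-1)},\qquad\beta\in[0,1),$$

$$\sum_{n\ge1}|\kappa_n(\eta)|\le C_0\eta,\qquad\sum_{n\ge T}|\kappa_n(\eta)|\le C_0\sqrt{\eta/T}\quad(T>0).$$

The second lemma is a quantitative case of the Borel–Ritt construction. We write $\|\cdot\|_1$ for the sum of the absolute values of the Taylor coefficients at zero.

**Lemma 3.2.** (i) *For $s\in[0,1]$, the function $E_s(w)=(1-w)^2e^{-s/(1-w)}$ satisfies $\|E_s\|_1\le8$.*

(ii) *For each $\lambda\ge1$ there is a power series $A_\lambda$ with $\|A_\lambda\|_1\le13\lambda^3e^{2\sqrt\lambda}$ such that*

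$$|e^{-\lambda(1-w)}A_\lambda(w)-1|\le4\lambda^3e^{\sqrt\lambda}e^{-1/(4(1-w))},\qquad w\in[0,1).$$

The third lemma limits how well an initial deviation can be repaid. It is a rescaled inequality of the type proved by Borwein, Erdélyi, and Kós (1999).

**Lemma 3.3.** *Let $G(H)=(1-\beta)\sum_n\beta^ne_n$, where $|e_n|\le1$. Suppose $|G(H_0)|\ge1/4$ for some $H_0\ge1$. Then, with an absolute constant $C_1$,*

$$\frac1T\int_T^{2T}|G(H)|\,dH\ge e^{-C_1T/H_0},\qquad T\ge H_0.$$

## 4. Patterns.

Given a pattern, we put $\xi(y,a)=r_I(y,a)-c_I\in\mathbb R^k$. The results of this section reduce the optimization problem to that of making the discounted sum of $\xi$ small and nonnegative.

**Lemma 4.1.** *Let (F1) hold at $p$, and fix a state $y_0$. For $(p',\beta)$ near $(p,1)$ and $m=0,\dots,M$, the equations*

$$r_m(y,a)=\alpha_m+\langle\lambda_m,\xi(y,a)\rangle+\psi_m(y)-\beta\sum_zp'(z|y,a)\psi_m(z),\quad y\in\mathbf X,\ a\in B(y),\tag{4.1}$$

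*have a unique solution $(\alpha_m,\lambda_m,\psi_m)$ with $\psi_m(y_0)=0$. It is continuous in $(p',\beta)$. At $(p,1)$ we have $\alpha_m>c_m$ for $m\in\{1,\dots,M\}\setminus I$.*

**Proof.** There are $|\mathbf X|+k$ equations and as many unknowns. Consider a solution $(\alpha,\lambda,\psi)$ of the homogeneous system at $(p,1)$. Averaging over the stationary distribution of $\phi\in\Phi$ gives $\alpha+\langle\lambda,g_I(\phi)-c_I\rangle=0$. By (F1), $\alpha=0$ and $\lambda=0$. Then $\psi$ is harmonic for a unichain matrix, so it is constant, and hence zero. The system is therefore nonsingular at and near $(p,1)$.

The same averaging shows that, at $(p,1)$, the number $\alpha_m$ is the $m$th coordinate of the convex combination in (F1). ■

Summing (4.1) along a trajectory in $B$ gives

$$R_m(\beta)=\alpha_m+\langle\lambda_m,R_I(\beta)-c_I\rangle+(1-\beta)\psi_m(x)+(1-\beta)\sum_{n\ge0}\beta^{n+1}D_{m,n}.\tag{4.2}$$

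Here $D_{m,n}=\psi_m(x_{n+1})-\sum_zp'(z|x_n,a_n)\psi_m(z)$ are bounded martingale differences.

**Corollary 4.2.** *Let the pattern fit a compact set $\mathcal P$ uniformly. There are $C,\varepsilon>0$ such that the following statements hold for all large $H$, all $(p,x)\in\mathcal P$, and all policies $\sigma$ in $B$.*

(i) *If $0\le V_m(\sigma,\beta)-c_m\le t\le\varepsilon$ for all $m\in I$, then $\sigma$ is feasible and has regret at most $Ct$.*

(ii) *Outside an event of probability at most $Ce^{-\varepsilon H}$, the inequality $|R_I(\beta)-c_I|\le\varepsilon$ implies $R_m(\beta)\ge c_m+\varepsilon$ for all $m\in\{1,\dots,M\}\setminus I$.*

**Proof.** By compactness, for large $H$ the solutions of (4.1) are uniformly bounded. The numbers $\alpha_m-c_m$, $m\in\{1,\dots,M\}\setminus I$, are uniformly positive.

Take expectations in (4.2). For the policy in (F2) this gives $v=\alpha_0+(1-\beta)\psi_0(x)$. The regret of $\sigma$ therefore equals $-\langle\lambda_0,V_I(\sigma,\beta)-c_I\rangle$. The constraints outside $I$ hold when $V_I-c_I$ is small. This proves (i).

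By Azuma's inequality, the last term of (4.2) exceeds a fixed constant in modulus with probability exponentially small in $H$. This proves (ii). ■

**Proof of Proposition 2.3.** Exclude $c$ if, for some nonempty $J$, the point $c_J$ lies in the affine hull of at most $|J|$ of the points $g_J(\phi)$. Exclude $r_0$ if (4.1) with $m=0$ is solvable at $(p,1)$ for some set $I$ and some submodel $B$ of index greater than $|I|$. Such a system has more equations than unknowns. Both excluded sets lie in finitely many hyperplanes.

Maximize the zeroth coordinate over the convex combinations of all vectors $g(\phi)$ that satisfy the constraints. Let $\bar g$ be a solution of this linear program and let $\rho\ge0$ be a vector of Lagrange multipliers. Put $I=\{m:\rho_m>0\}$, so that $\bar g_I=c_I$. The unichain optimality equation

$$\alpha+\psi(y)=\max_{a\in\mathbf A(y)}\Big\{r_0(y,a)+\langle\rho_I,\xi(y,a)\rangle+\sum_zp(z|y,a)\psi(z)\Big\}$$

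has a solution; see Puterman (1994), Section 8.4. Let $B(y)$ be the set of maximizers. By the choice of $r_0$, the index of $B$ is at most $|I|$.

Every policy that has positive weight in $\bar g$ is average optimal for $r_0+\langle\rho_I,\xi\rangle$. It therefore uses actions of $B$ on its recurrent class. It can be changed elsewhere to a policy in $B$ without changing $g$. Thus $\bar g$ is a convex combination of the vectors $g(\phi)$, $\phi\in\Phi$.

These vectors span an affine space of dimension at most the index of $B$. Indeed, invariant state-action distributions in $B$ satisfy $|\mathbf X|$ independent linear equations.

If $c_I$ were not interior to the hull of the points $g_I(\phi)$, $\phi\in\Phi$, it would be a convex combination of at most $|I|$ of them. This has been excluded. So $c_I$ is interior, and the index equals $|I|$. Consequently $\bar g$ is a convex combination of at most $|I|+1$ vectors $g(\phi)$. Taking $J=I\cup\{m\}$ shows that $\bar g_m\ne c_m$ for every constraint $m\notin I$. This proves (F1) at $p$.

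At $(p,1)$, the solution of (4.1) with $m=0$ has $\lambda_0=-\rho_I<0$. For $a\notin B(y)$, the left side of (4.1) is strictly smaller than the right side. By Lemma 4.1 these facts persist near $(p,1)$. There every policy satisfies

$$V_0\le\alpha_0+(1-\beta)\psi_0(x)+\langle\lambda_0,V_I-c_I\rangle,\tag{4.3}$$

with equality for policies in $B$.

Near $(p,1)$, both the average and the discounted reward vectors of each $\phi\in\Phi$ are close to $g(\phi)$. Hence $c_I$ stays interior to the corresponding hulls. By Lemma 4.1, (F1) persists, and some mixture of the policies in $\Phi$ is feasible with $V_I=c_I$. By (4.3) this mixture is optimal. ■

**Remark 4.3.** In the situation of Proposition 2.3, the controller cannot do without $B$. If a policy uses an action outside $B$ with positive probability, the two sides of (4.3) differ by at least a constant times $1/H$ for large $H$. Its loss is then at least of that order.

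## 5. A Policy That Uses Only the Pattern.

In this section we prove Theorem 2.1. If $k=0$, then $B$ contains one policy, and the theorem follows from (F2), Corollary 4.2(ii), and the ergodic theorem. Let $k\ge1$. After rescaling $r_I$ and $c_I$, we may assume $|\xi|\le1$. We write $\xi_n=\xi(x_n,a_n)$.

The policy has one parameter, a nondecreasing sequence of integers $N_i$ such that

$$N_0\ge24C_0,\qquad N_i\le N_0+\log(i+1).\tag{5.1}$$

Let $N_\infty=\lim N_i$ and $\eta_i=2^{-i}N_i^{-2}$. Define a safety margin by

$$\mu(z)=\sum_{n\ge0}\mu_nz^n=\sum_{i\ge0}2^{-i-1}\exp\big(-N_i^{-5}(1-z)^{-1/2}\big).$$

Since $|\mu|\le1$ in the unit disc, we have $\sum\mu_n^2\le1$. Put $\mathbf e=(1,\dots,1)/(2\sqrt k)$.

The controller keeps a *balance* $u_n\in\mathbb R^k$ and a *level* $\ell_n$. They are defined by $u_0=0$ and

$$\ell_n=\min\{i\ge0:\ \max_{s\le n}|u_s|\le2^i\},$$

$$u_{n+1}=u_n+\xi_n-d_n,\qquad d_n=\mu_n\mathbf e+\sum_{s=0}^n\kappa_{n+1-s}(\eta_{\ell_s})\,u_s.\tag{5.2}$$

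Thus each past balance keeps the filter of the level at which it was recorded.

The policy $\sigma$ acts in consecutive *rounds*. A round that starts at epoch $n$ uses $N=N_{\ell_n}$ and consists of two steps.

*Step 1.* Follow each $\phi\in\Phi$ in turn for $N$ epochs, and record the average $\hat\xi(\phi)$ of the observed vectors $\xi$.

*Step 2.* For $N^2$ epochs, follow the first $\phi\in\Phi$ that minimizes $\langle u_n,\hat\xi(\phi)\rangle$.

**Lemma 5.1.** *The following statements hold on every trajectory.*

(i) *$|d_n|\le1$, and hence $|u_{n+1}-u_n|\le2$, for all $n$.*

(ii) *For each $t>12C_0/N_\infty$ there is a nonrandom $\ell$ such that $|d_n|\le t$ whenever $\ell_n\ge\ell$.*

(iii) *For all $\beta\in(0,1)$,*

$$\sum_{n\ge0}\beta^n\xi_n=\mu(\beta)\mathbf e+\sum_{s\ge1}\beta^{s-1}h_{\eta_{\ell_s}}(\beta)\,u_s.\tag{5.3}$$

**Proof.** Suppose (i) holds before epoch $n$, and let $\ell=\ell_n$. Group the terms of the sum in (5.2) by the value $i=\ell_s$. In group $i$ we have $|u_s|\le2^i$.

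If $i\ge\ell-1$, Lemma 3.1 bounds the group by $2^iC_0\eta_i=C_0/N_i^2$. If $i\le\ell-2$, then between epochs $s$ and $n$ the norm of the balance has grown from at most $2^{\ell-2}$ to more than $2^{\ell-1}$. Hence $n-s\ge2^{\ell-3}$, and the group is bounded by $2^iC_0(\eta_i2^{3-\ell})^{1/2}$. Therefore

$$|d_n|\le\frac{|\mu_n|}2+3C_0\sum_{i=0}^{\ell}\frac{2^{(i-\ell)/2}}{N_i}\le\frac12+\frac{12C_0}{N_0}\le1.$$

This proves (i) by induction. If $\ell\ge1$, then $n\ge2^{\ell-2}$. Since $\mu_n\to0$, the first inequality also gives (ii).

For (iii), multiply (5.2) by $\beta^n$ and sum over $n$. All series converge absolutely because $|u_s|\le2s$. ■

Formula (5.3) shows that the error is small for all large $H$ at once, provided the level grows slowly.

**Lemma 5.2.** *Let (F1) hold on a compact set $\mathcal P$. There are $\delta\in(0,1]$ and $N_*$, depending only on $\mathcal P$, $B$, and $\xi$, with the following property. If $N_\infty\ge N_*$, then for all large $\ell$, all integers $T\ge1$, and all $(p,x)\in\mathcal P$,*

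$$\mathbb P^\sigma_{p,x}\{\ell_T>\ell\}\le T\exp\Big(-\frac{\delta\,2^\ell}{64N_\ell^2}\Big).$$

**Proof.** Put $\bar\xi(\phi)=g_I(\phi)-c_I$. By (F1) and compactness, there is $\delta\in(0,1]$ such that $\min_{\phi\in\Phi}\langle e,\bar\xi(\phi)\rangle\le-\delta$ for all unit vectors $e$.

Under a stationary policy, the Poisson equation expresses $\sum_{n<t}(\xi_n-\bar\xi(\phi))$ as a martingale with bounded increments plus a bounded term. The bounds are uniform on $\mathcal P$. Hence there is $D$ such that, from every initial state,

$$\mathbb E^\phi\Big|\frac1t\sum_{n<t}\xi_n-\bar\xi(\phi)\Big|\le\frac D{\sqrt t}.$$

Put $N=N_\ell$, $L=|\Phi|N+N^2$, and $\rho=2^\ell$. Call a round *critical* if it starts at level $\ell$ with a balance $u$ of norm greater than $\rho/2$. A critical round has length $L$. If $N_*$ and $\ell$ are large, then $L\le2N^2$ and $L\le\delta\rho/16$. By Lemma 5.1(ii), we also have $|d_n|\le\delta/4$ throughout such a round.

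Let $Z$ be the change of the balance over a critical round, and put $e=u/|u|$. The policy $\hat\phi$ chosen in Step 2 satisfies

$$\langle e,\bar\xi(\hat\phi)\rangle\le-\delta+2\sum_{\phi\in\Phi}|\hat\xi(\phi)-\bar\xi(\phi)|.$$

Conditionally on the history before the round, we obtain for large $N_*$

$$\mathbb E\langle e,Z\rangle\le|\Phi|N+N^2\Big(-\delta+\frac{2|\Phi|D}{\sqrt N}+\frac DN\Big)+\frac{\delta L}4\le-\frac{\delta L}2.$$

Let $Y=|u+Z|-|u|$. Then $|Y|\le2L$ and

$$Y\le\langle e,Z\rangle+\frac{|Z|^2}{2|u|}\le\langle e,Z\rangle+\frac{\delta L}4.$$

Thus $\mathbb EY\le-\delta L/4$. Hoeffding's lemma gives $\mathbb Ee^{\vartheta Y}\le1$ for $\vartheta=\delta/(8L)$.

It follows that $e^{\vartheta|u|}$, observed at the ends of consecutive critical rounds, is a supermartingale. Fix an epoch $n$. By the maximal inequality, the probability that a run of critical rounds starts at $n$ and raises $|u|$ by at least $\rho/4$ is at most $e^{-\vartheta\rho/4}$.

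Suppose now that $|u_t|>\rho$ for the first time at $t\le T$. All rounds that start before $t$ have length at most $L$. The last of them starts with $|u|\ge\rho-2L>\rho/2$. Consider the last round before $t$ that starts with $|u|\le\rho/2$. All later rounds that start before $t$ are critical, and the first of these starts with $|u|\le\rho/2+2L$.

So a run of critical rounds has raised $|u|$ by at least $\rho/2-4L\ge\rho/4$. Summing over its starting epoch proves the lemma. ■

**Proof of Theorem 2.1.** Let the pattern fit a compact set $\mathcal P$ uniformly, and let $N_\infty\ge\max\{N_*,512/\delta\}$. We show that $\sigma$ is $\epsilon$-accurate on $\mathcal P$ for all large $H$, where

$$\epsilon(H)=\exp\big(-\sqrt H/N_{\lceil H\rceil}^6\big).\tag{5.4}$$

Part (ii) then follows by taking a large constant sequence $N_i$. For part (i), let $N_i\to\infty$ so slowly that (5.1) holds and $N_{\lceil H\rceil}^6\le\omega(H)$ for large $H$. This sequence does not depend on $(p,x)$, and we may take $\mathcal P=\{(p,x)\}$.

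Given a large $H$, let $\ell$ be the largest integer with $\eta_\ell\ge2/\sqrt H$. Put $\tilde N=N_{\ell+1}$ and $T=\lceil H^2\rceil$. Then $\sqrt H/(4\tilde N^2)<2^\ell\le\sqrt H/2$. By Lemma 5.2, the event $\mathcal B_H=\{\ell_T>\ell\}$ satisfies

$$\mathbb P(\mathcal B_H)\le T\exp\Big(-\frac{\delta\sqrt H}{256\tilde N^4}\Big)\le T\exp\Big(-\frac{2\sqrt H}{\tilde N^5}\Big).$$

The term $i=\ell+1$ in the definition of $\mu$ gives

$$\mu(\beta)\ge\frac1{2\sqrt H}\exp\Big(-\frac{\sqrt H}{\tilde N^5}\Big).$$

Since $\tilde N=O(\log H)$, we obtain

$$\mathbb P(\mathcal B_H)=o(\mu(\beta)/H).\tag{5.5}$$

Also, $\mathbb P(\mathcal B_H)$ is summable over large integers $H$.

Consider a trajectory outside $\mathcal B_H$ and a discount factor $\beta'$ with horizon in $[H,H+1]$. By Lemma 3.1, the last sum in (5.3), evaluated at $\beta'$, has norm at most

$$2^\ell e^{-\eta_\ell(H-1)}+\sum_{s>T}2s(\beta')^{s-1}\le e^{-3\sqrt H/2}$$

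for large $H$. On the other hand, $\mu(\beta')\ge\frac12e^{-\sqrt{H+1}}$. The margin therefore dominates in (5.3), and

$$\frac{(1-\beta')\mu(\beta')}{4\sqrt k}\le R_m(\beta')-c_m\le(1-\beta')\mu(\beta'),\qquad m\in I.\tag{5.6}$$

On $\mathcal B_H$ we have $|R_m-c_m|\le1$ for $m\in I$. Thus (5.5) and (5.6) give $0\le V_m(\sigma,\beta)-c_m\le\mu(\beta)$ for $m\in I$. By Corollary 4.2(i), $\sigma$ is feasible and has regret at most $C\mu(\beta)$. By (5.6) and Corollary 4.2(ii), the probability that the trajectory violates some constraint is at most $\mathbb P(\mathcal B_H)+Ce^{-\varepsilon H}$. Finally,

$$\mu(\beta)\le\exp\big(-\sqrt H/N_{\lceil H\rceil}^5\big)+2^{-H}.$$

So both bounds are at most (5.4) for large $H$.

For the last assertion, apply the Borel–Cantelli lemma to the two exceptional events at integer $H$. For $m\in I$, (5.6) already covers the intermediate horizons. For the other constraints, $R_m\ge c_m+\varepsilon$ at all large integer $H$, and $|dR_m/dH|\le2\max|r_m|/H$. ■

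## 6. Lower Bounds.

**Proof of Theorem 2.5.** Given $T\ge1$, put $\ell=\lfloor\sqrt T\rfloor$. Suppose that $|e_n|\le1$ and $e_0=\dots=e_{\ell-1}=-1$. The function $G$ of Lemma 3.3 then satisfies

$$G(\ell)\le-1+2(1-1/\ell)^\ell\le-1/4.$$

Hence

$$\frac1T\int_T^{2T}|G(H)|\,dH\ge e^{-2C_1\sqrt T}.\tag{6.1}$$

(i) Let $G_j(H)$ be the conditional expectation of $R_1(\beta)$ given that state 1 is first reached at epoch $j$. State 1 is absorbing, so $G_j$ does not depend on $\theta$. We have

$$\frac{V_1(\pi,\beta)}{1-\theta}=F(\theta):=\sum_{j\ge1}\theta^{j-1}G_j(H).$$

By (6.1), we can fix $H\in[T,2T]$ with $|G_\ell(H)|\ge e^{-2C_1\sqrt T}$. Let $\varepsilon\le1$ be the maximum of $|V_1(\pi,\beta)|$ over $\theta\in[\theta_1,\theta_2]$. Fix $\rho\in(\theta_2,1)$.

The holomorphic function $(1-\rho)F$ is bounded by 1 on $|\theta|\le\rho$ and by $\varepsilon$ on $[\theta_1,\theta_2]$. Apply the two-constants theorem in the disc slit along this interval. It bounds the function by $\varepsilon^q$ on $|\theta|=\theta_1/2$, where $q>0$ is the minimum on this circle of the harmonic measure of the slit. Cauchy's estimate now gives

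$$e^{-2C_1\sqrt T}\le|G_\ell(H)|\le(2/\theta_1)^\ell\,\varepsilon^q/(1-\rho).$$

Since $\ell\le\sqrt T\le\sqrt H$, this proves (i).

(ii) With probability at least $\theta^\ell$, the first $\ell$ states are all 0. On this event (6.1) applies to the realized reward. By Fubini's theorem, some $H\in[T,2T]$ satisfies $\mathbb E|R_1(\beta)|\ge\theta^\ell e^{-2C_1\sqrt T}$. It remains to note that

$$\mathbb E|R_1|\le|V_1|+2\,\mathbb P\{R_1<0\}.$$

(iii) Apply Lemma 3.3 to $e_n=\mathbb E^\pi r_1(x_n,a_n)$ with $H_0=1$. ■

## 7. Communicating Submodels.

The proof of Theorem 2.5(i) uses the fact that nothing more is learned about $\theta$ after state 0 is left. In a communicating submodel, every transition is observed repeatedly. We use this to estimate the expected error of a steering policy almost without bias, and we cancel that error by a single randomized intervention.

The construction is in the spirit of Bernoulli factories; see Nacu and Peres (2005). It uses two standard devices from simulation: Russian roulette, and the Poisson estimator of an exponential (see Beskos et al. 2006).

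We assume the hypotheses of Theorem 2.2, with $k\ge1$ and $|\xi|\le1$. The case $k=0$ is immediate from (F2). Only the rows of $p'$ that belong to $B$ matter here. We regard $p'$ as a point of the affine space of such arrays with unit row sums.

**Lemma 7.1.** *For each $b\in\mathbb R^k$ there is a randomized rule for acting in $B$ and stopping, called a $b$-cycle, with the following properties. It starts and stops at $x$ and does not depend on $p'$. For laws $p'$ near $p$, its length $\tau\ge1$ has a uniformly bounded exponential moment, and*

$$\mathbb E_{p'}\sum_{n<\tau}\xi_n=b.$$

**Proof.** Perturb each $\phi\in\Phi$ by giving every action of $B$ a small positive probability. The resulting policies $\pi_\phi$ are irreducible under $p$. For a small perturbation, their average vectors of $\xi$ still have 0 in the interior of their convex hull.

An *excursion* follows some $\pi_\phi$ from $x$ until the first return to $x$. Let $S$ be its length and $Z$ the sum of $\xi$ over it. Near $p$, the length $S$ has a uniformly bounded exponential moment. Also, $\mathbb EZ$ equals $\mathbb ES$ times the average of $\xi$ under $\pi_\phi$. We can therefore choose $\delta>0$ and policies $\phi(u)$, $u\ne0$, such that $\mathbb E_{p'}\langle u/|u|,Z\rangle\le-\delta$ for all $p'$ near $p$.

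For large $\rho$ and small $t>0$, the variable $Y=|u+Z|-|u|+tS$ has mean at most $-\delta/2$ when $|u|>\rho$, and $|Y|\le2S$. Hence $\mathbb Ee^{\vartheta Y}\le1$ for small $\vartheta>0$. A *descent* performs excursions with $\phi(u)$, adding $Z$ to $u$ each time, until $|u|\le\rho$. By optional stopping, the duration $S'$ of a descent from $u$ satisfies

$$\mathbb Ee^{\vartheta tS'}\le e^{\vartheta|u|}.$$

The cycle starts with $u=-b$ and performs one excursion under a fixed $\pi_\phi$, adding $Z$ to $u$. It then alternates descents with tosses of a fair coin. On heads it sets $u=0$ and stops. On tails it doubles $u$.

The first excursion and the first descent together have an exponential moment. Each later descent starts from $|u|\le2\rho$. By Jensen's inequality, it has a conditional exponential moment at most $3/2$ for a small exponent. The number of tosses is geometric with parameter $1/2$, so $\tau$ has a uniformly bounded exponential moment.

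The changes of $u$ caused by the coin are bounded martingale differences, so their sum has mean zero. Since $u$ moves from $-b$ to 0, the sum of $\xi$ has mean $b$. ■

The probability of a cycle trajectory is a monomial in the entries of $p'$. Suppose $\mathbb E(1+\varepsilon)^{3\tau}<\infty$ near $p$. Choose a strictly positive law $p^+$ in this neighborhood with $p<(1+\varepsilon)p^+$ entrywise. Consider the series defining $\mathbb E\sum_{n<\tau}\beta^n\xi_n$ and $\mathbb E[\beta^\tau s]$, where $s$ is a bounded function of the cycle. They converge uniformly for complex $|\beta|<1+\varepsilon$ and $|p'|<(1+\varepsilon)p^+$. These expectations are therefore analytic near $(p,1)$.

The *base policy* repeats 0-cycles. Let $\zeta_1,\zeta_2,\dots$ be their trajectories, which are independent and identically distributed. Let $\tau_j$ be the epoch at which the $j$th cycle ends, with $\tau_0=0$. Put

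$$w=\mathbb E\beta^{\tau_1},\qquad J=\mathbb E\sum_{n\ge0}\beta^n\xi_n=\frac1{1-w}\,\mathbb E\sum_{n<\tau_1}\beta^n\xi_n.$$

We have $1/H\le1-w\le C/H$. The function $1-w$ has a simple zero along $\beta=1$, and the numerator vanishes there by Lemma 7.1. So $J$ is analytic near $(p,1)$.

An *estimator* is a sequence $F=(F_0,F_1,\dots)$, where $F_j$ is a function of $\zeta_1,\dots,\zeta_j$ and $\|F\|=\sum_j\sup|F_j|<\infty$. Estimators form a Banach algebra under the product

$$(FF')_j=\sum_{i=0}^jF_i(\zeta_1,\dots,\zeta_i)\,F'_{j-i}(\zeta_{i+1},\dots,\zeta_j).$$

Define the transform

$$\widehat F(p',\beta)=\sum_j\mathbb E_{p'}[\beta^{\tau_j}F_j].$$

It is multiplicative by independence, and $|\widehat F|\le\|F\|$. A power series $A(w)$ is the transform of an estimator with constant components and norm $\|A\|_1$.

We say that $F$ *represents* a function $G$ if, for some $C,\gamma>0$,

$$|G-\widehat F|\le Ce^{-\gamma H}$$

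for all laws $p'$ near $p$ and all $\beta<1$ near 1. Products of representations represent products.

**Lemma 7.2.** *Every function $G$ that is real analytic near $(p,1)$ is represented by a real estimator. If $G$ vanishes for $\beta=1$, the norm of the estimator can be made arbitrarily small.*

**Proof.** Define a statistic $s(\zeta_1)\in\{0,1\}^d$ as follows. Its first coordinate is 1. For each triple $(y,a,z)$ with $a\in B(y)$, the coordinate $s_{yaz}$ indicates that the pair $(y,a)$ occurs in the cycle and that its first occurrence is followed by $z$. Put $f=\mathbb E[\beta^{\tau_1}s]$. The first coordinate of $f$ is $w$.

Every pair of $B$ occurs in the first excursion with positive probability. The map

$$(p',\beta)\mapsto\Big(\Big(f_{yaz}\Big/\sum_{z'}f_{yaz'}\Big)_{y,a,z},\ w\Big)$$

is therefore analytic near $(p,1)$. It is the identity on $\{\beta=1\}$, and $\partial w/\partial\beta>0$. So it has an analytic local inverse. Hence $G=\tilde G(f)$, where $\tilde G$ is analytic near $f(p,1)\in\mathbb R^d$.

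Multiply $\tilde G$ by a cutoff function of Gevrey order $4/3$ that equals one near this point. The product has compact support, and its derivatives of order $n$ are bounded by $C^{n+1}(n!)^{4/3}$. Its Fourier transform is therefore $O(\exp(-c|t|^{3/4}))$ for some $c>0$; see Rodino (1993), Chapter 1. Thus, near $(p,1)$,

$$G=\int_{\mathbb R^d}q(t)e^{i\langle t,f\rangle}\,dt,\qquad|q(t)|\le Ce^{-c|t|^{3/4}}.\tag{7.1}$$

Fix $t$ and put $\lambda=(1+|t|)^{4/3}$. Let $U$ be the estimator whose only nonzero component is $U_1=\lambda+i\langle t,s(\zeta_1)\rangle$. Then

$$\|U\|\le\lambda+d|t|^2/(2\lambda),\qquad\widehat U=\lambda w+i\langle t,f\rangle.$$

Let $F^t$ be the product of $e^{-\lambda}\exp(U)$ with the estimator corresponding to $A_\lambda(w)$. Its transform is

$$e^{i\langle t,f\rangle}e^{-\lambda(1-w)}A_\lambda(w).$$

By Lemma 3.2(ii), there are $C,\gamma>0$, independent of $t$, such that

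$$\|F^t\|\le e^{C(1+|t|)^{2/3}},\qquad|\widehat{F^t}-e^{i\langle t,f\rangle}|\le e^{C(1+|t|)^{2/3}}e^{-\gamma H}.$$

Since $2/3<3/4$, both bounds are integrable against $|q|$. By (7.1), the real part of $\int q(t)F^t\,dt$ represents $G$.

If $G$ vanishes for $\beta=1$, then $G=(1-w)G_1$ with $G_1$ analytic. By Lemma 3.1, the series $-\sum_n\kappa_n(\eta)w^n$ gives a representation of $1-w$ of norm at most $C_0\eta$. Multiply it by a representation of $G_1$, and take $\eta$ small. ■

**Proof of Theorem 2.2.** For a vector of estimators, let the norm be the sum of the norms of the coordinates. Let $Q$ represent $-J$, and put $K=2(\|Q\|+1)$. Let $e_m$, $m\in I$, be the coordinate vectors.

Suppose that, between two 0-cycles, we insert one $(\pm Ke_m)$-cycle and then resume the base policy. Let $\Delta_m^\pm$ be the resulting change in the expected discounted sum of $\xi$, discounted to the epoch of insertion. In terms of the inserted cycle,

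$$\Delta_m^\pm=\mathbb E\sum_{n<\tau}\beta^n\xi_n+(\mathbb E\beta^\tau-1)J.$$

This function is analytic and equals $\pm Ke_m$ at $\beta=1$. By Lemma 7.2, the function $\Delta_m^\pm/K\mp e_m$ has a representation $P_m^\pm$ of norm at most $1/4$.

Let $\gamma_0\in(0,1]$ be an exponent valid for $Q$ and for all $P_m^\pm$. Let $S$ be the vector of estimators each of whose coordinates corresponds to the series $E_{\gamma_0/2}(w)/(8k)$. By Lemma 3.2(i), $\|S\|\le1$.

For a vector of real estimators $F=(F^m)_{m\in I}$, let $F^{m,+}$ and $F^{m,-}$ be the pointwise positive and negative parts of $F^m$. Consider the equation

$$F=Q+S-\sum_{m,\pm}F^{m,\pm}P_m^\pm.\tag{7.2}$$

Its right side is a contraction with constant $1/2$. So it has a solution, and $\|F\|\le K$.

The policy draws one uniform variable on $[0,1]$ and runs 0-cycles. After $j$ cycles, $j=0,1,\dots$, it assigns to each pair $(m,\pm)$ the next unused subinterval of $[0,1]$ of length $F^{m,\pm}_j(\zeta_1,\dots,\zeta_j)/K$. The total length assigned never exceeds one. If the uniform variable falls in such an interval, the policy inserts one $(\pm Ke_m)$-cycle and uses 0-cycles from then on.

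At most one insertion occurs, so the effects add exactly. Using (7.2), we obtain

$$\begin{aligned}\mathbb E\sum_n\beta^n\xi_n&=J+\sum_{m,\pm}\widehat{F^{m,\pm}}\,\Delta_m^\pm/K\\&=J+\widehat F+\sum_{m,\pm}\widehat{F^{m,\pm}}\,\widehat{P_m^\pm}+O(e^{-\gamma_0H})\\&=\widehat S+O(e^{-\gamma_0H}).\end{aligned}$$

Recall that $1/H\le1-w\le C/H$. Each coordinate of $\widehat S$ therefore lies between $e^{-\gamma_0H/2}/(8kH^2)$ and $e^{-\gamma_0H/(2C)}$. So, for large $H$ and uniformly in $p'$ near $p$, the numbers $V_m-c_m$, $m\in I$, are nonnegative and exponentially small in $H$. Corollary 4.2(i) completes the proof. ■

## APPENDIX

**Proof of Lemma 3.1.** Put $w=\eta z/(1-z)$ and $\rho=1-\eta$, and define

$$h_\eta(z)=(1-z)\frac{e^{-w}}{1+w}.$$

At $z=\beta$ we have $w=\eta(H-1)$, which gives the first assertion.

For $|z|<1$ we have $\operatorname{Re}w>-1/2$ and $1+w=(1-\rho z)/(1-z)$. Let

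$$\chi(w)=\frac1w\Big(\frac{e^{-w}}{1+w}-1\Big).$$

Then $\chi(0)=-2$. As $w\to\infty$ in the half-plane $\operatorname{Re}w\ge-1/2$, we have $\chi=O(|w|^{-1})$ and $\chi'=O(|w|^{-2})$. Hence, throughout this half-plane,

$$|\chi|\le C,\qquad|\chi+2|\le C\frac{|w|}{|1+w|},\qquad|\chi'|\le\frac C{|1+w|^2}.$$

The function $\kappa(z)=h_\eta(z)-(1-z)$ equals $\eta z\chi(w)$. Since $\eta\le|1-\rho z|\le2$, we obtain

$$|\kappa(z)+2\eta z|\le\frac{C\eta^2}{|1-\rho z|},\qquad|\kappa'(z)|\le C\eta+\frac{C\eta^2}{|1-\rho z|^2}\le\frac{3C\eta}{|1-\rho z|}.$$

The mean of $|1-\rho z|^{-2}$ over any circle $|z|=r<1$ is at most $1/\eta$. Parseval's identity therefore gives

$$|\kappa_1|=2\eta,\qquad\sum_{n\ge2}\kappa_n^2\le C^2\eta^3,\qquad\sum_{n\ge1}n^2\kappa_n^2\le9C^2\eta.$$

The last bound and the Cauchy–Schwarz inequality give the tail estimate. The first two give $\sum_{n<1/\eta}|\kappa_n|\le(2+C)\eta$. Adding the tail estimate with $T=1/\eta$ completes the proof. ■

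**Proof of Lemma 3.2.** (i) We have $|E_s(0)|\le1$, and $|E_s'|\le5$ in the unit disc. Parseval's identity and the Cauchy–Schwarz inequality give $\|E_s\|_1\le1+5\pi/\sqrt6<8$.

(ii) Put $t=1-w$ and

$$b(s)=\sum_{i\ge0}\frac{\lambda^{i+3}s^i}{i!\,(i+3)!}\le\lambda^3e^{2\sqrt{\lambda s}}.$$

Termwise integration gives, for $t\in(0,1]$,

$$e^{\lambda t}=1+\lambda t+\frac{\lambda^2t^2}2+\int_0^\infty b(s)\,t^2e^{-s/t}\,ds.$$

Define $A_\lambda$ by restricting this integral to $[0,1]$. The norm bound follows from (i).

Since $0\le A_\lambda\le e^{\lambda t}$, the error is at most one. This suffices when $2t\sqrt\lambda\ge1$. Otherwise $\sqrt{\lambda t}\le\frac12\sqrt{s/t}$ for $s\ge1$, and the error is at most

$$\lambda^3\int_1^\infty e^{-(\sqrt{s/t}-\sqrt{\lambda t})^2}ds\le\lambda^3\int_1^\infty e^{-s/(4t)}ds\le4\lambda^3e^{-1/(4t)}.\qquad■$$

**Proof of Lemma 3.3.** Let $H$ be complex with $\operatorname{Re}H>3H_0/4$, and put $\beta=1-1/H$. Then

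$$1-|\beta|\ge\frac{1-|\beta|^2}2=\frac{2\operatorname{Re}H-1}{2|H|^2}\ge\frac{H_0}{4|H|^2}.$$

So $G$ is holomorphic there, and $|G(H)|\le4|H|/H_0$.

Put $s=H-3H_0/4$, $s_0=H_0/4$, and $f(s)=H_0G(H)/(4H)$. Then $|f|\le1$ in the right half-plane and $|f(s_0)|\ge1/16>e^{-3}$. For real $H\ge H_0$ we have $|G(H)|\ge|f(s)|$.

Write $f$ as the product of the Blaschke product over its zeros $s_j$, $j\ge1$, and a zero-free function $f_0$ with $|f_0|\le1$. Both factors have modulus at least $e^{-3}$ at $s_0$. Harnack's inequality gives $-\log|f_0(s)|\le3s/s_0$ for real $s\ge s_0$.

Let $d$ be the hyperbolic distance, normalized so that $d(s,t)=|\log(s/t)|$ for positive $s,t$. The $j$th Blaschke factor has modulus $\tanh(d(s,s_j)/2)$. Put $t_j=s_0e^{d(s_0,s_j)}$. For real $s\ge s_0$, the triangle inequality gives $d(s,s_j)\ge d(s,t_j)$, with equality at $s=s_0$. So the factor has modulus at least $|s-t_j|/(s+t_j)$, and

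$$\sum_j\frac{2s_0}{t_j}\le\sum_j\log\frac{t_j+s_0}{t_j-s_0}\le3.$$

The function $\log((1+u)/|1-u|)$ is locally integrable, is $O(u)$ at zero, and is bounded at infinity. Hence

$$\int_0^{2T}\log\frac{s+t}{|s-t|}\,ds\le\frac{CT^2}t,\qquad t>0.$$

When $H\in[T,2T]$ we have $s\in[s_0,2T]$. Adding the contributions of $f_0$ and of the zeros, we find

$$\frac1T\int_T^{2T}\log|G(H)|\,dH\ge-C_1T/H_0.$$

Jensen's inequality completes the proof. ■
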